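\documentclass[10pt,conference,onecolumn,letterpaper]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\allowdisplaybreaks
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\sJ}{\mathsf{J}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\done}{\hfill$\blacksquare$}
\begin{document}

\title{Tight Convergence Rates of Mutual Learning for Split Federated Learning in O-RAN}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
SplitMe is a split federated learning method for the Open Radio Access Network (O-RAN) in which a client-side model and an inverse server-side model supply each other's training targets. Its known guarantee after $R$ rounds is $\cO(R^{-1/2})$ plus a target-drift term that is assumed to stay away from zero. We analyze the two models as one system and determine the rate of the unmodified algorithm when the discrepancy is smooth and convex and the output layers are homogeneous. The non-convex matching loss approaches its global minimum at rate $R^{-2/3}$. This covers ReLU networks of any depth and width. For smooth models, the time-averaged squared gradient is $\cO(1/R)$. When all $K$ clients take $E$ local steps per round, a two-phase step size returns a model with squared gradient $\cO(R^{-7/6}/\sqrt{KE}+R^{-4/3})$. These bounds contain no drift term and need no gradient clipping or gradient diversity. Matching lower bounds hold even for adaptive step sizes. The number of rounds needed for squared gradient $\epsilon$ thus falls from $\epsilon^{-2}$ to $\epsilon^{-6/7}$.
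\end{abstract}

\section{Introduction}

O-RAN trains models on data held by near-real-time controllers, which have little computing power and must meet control-loop deadlines. Split Federated Learning (SFL) \cite{splitfed} moves most layers to a server, at the price of one exchange per mini-batch. SplitMe, due to Gu, You, Ren and Guo \cite{splitme}, needs only one exchange per round. Its server learns an inverse model that maps labels to cut-layer targets, and the two sides take turns fitting each other.

The main theorem of \cite{splitme} concerns the client-side loss $F_C$ formed with the targets of an optimal inverse model. For $T=RE$ local steps and a tuned step size, it has the form
\begin{equation}
\cG_T:=\frac1T\sum_{t=0}^{T-1}\|\nabla F_C(\bar{\mathbf w}_C^{(t)})\|^2
\le\underbrace{\cO(R^{-1/2})}_{\textbf{optimization error}}
+\underbrace{\frac{2G_1}{R}\sum_{k=1}^R d_k}_{\textbf{target drift}}.
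\label{old}
\end{equation}
Here $G_1$ bounds the squared sample gradients, and $d_k$ is the client-averaged $L_1$ distance between the current and the reference target distributions in round $k$.

Two questions remain. \textbf{(i) Does mutual learning converge?} In \cite{splitme}, $d_k$ is assumed to exceed a positive constant, so the right side of \eqref{old} does not vanish. Moreover, the targets are discrete. If no current target equals a reference target, then $d_k=2$, and \eqref{old} is weaker than the trivial bound $G_1$. \textbf{(ii) What is the true rate?} The rate $R^{-1/2}$ is optimal for generic smooth stochastic problems \cite{arjevani}. A matching loss is not generic, because both of its arguments are trained.

We answer both questions for networks with homogeneous output layers. By Euler's identity, a simultaneous gradient step on the two models lowers a weighted parameter norm in proportion to the current loss. SplitMe evaluates the two halves of this identity at different points. The resulting error is cubic in the step size, and it determines the rate. Table~\ref{tab} compares the guarantees. We make the following contributions.

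\begin{itemize}
\item We prove convergence of the matching loss to its global minimum at rate $R^{-2/3}$, without smoothness of the networks. For the loss on the participating clients, this holds under any selection rule and any adaptive number of local steps (Theorem~2).
\item For smooth models, we replace $R^{-1/2}$ by $R^{-1}$ for the time average and by $R^{-7/6}$ for the returned model (Theorem~3). Corollary~1 transfers these rates to the quantity in \eqref{old} and says for which references the drift disappears.
\item We prove that the loss and gradient rates are tight in $R$, $K$ and $E$ under full participation (Theorem~4).
\item We show that a change to the server update, which also removes the per-round smashed-data upload, improves the loss rate to $1/R$ (Theorem~5).
\end{itemize}

\begin{table}[t]
\caption{Dependence on the number of rounds $R$. A dash means that no bound is stated.}
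\label{tab}
\centering
\begin{tabular}{l|l|c|c|c}
\hline
Result & Main conditions & Averaged $\|\nabla\|^2$ & Returned $\|\nabla\|^2$ & Loss gap\\
\hline
SplitMe \cite{splitme} & smooth, clipping, diversity & $R^{-1/2}+{}$drift & -- & --\\
FedAvg \cite{wang} & smooth, fixed targets & -- & $R^{-1/2}$ & --\\
Local SGD \cite{qin} & smooth, fixed targets, strong growth & -- & $R^{-1}$ & --\\
Theorem 1 & smooth & $R^{-1/2}$ & -- & --\\
Theorem 2 & homogeneous & $R^{-2/3}$ & -- & $R^{-2/3}$\\
Theorems 3 and 4 & smooth, homogeneous & $\Theta(R^{-1})$ & $\Theta(R^{-7/6})$ & $\Theta(R^{-2/3})$\\
\hline
\end{tabular}
\end{table}

\section{Related Works}

\textbf{Convergence of SFL}: Measuring a moving cut-layer distribution by an $L_1$ distance comes from decoupled learning \cite{dgl} and from SFL with local losses \cite{localloss}. These works and \cite{splitme} treat that distance as given. SFL with exact cut-layer gradients is analyzed in \cite{hansfl}. FSL-SAGE \cite{sage} obtains the rate $R^{-1/2}$ with learnable gradient estimators. For SGD with an external bias, the error floor is known to be quadratic in the bias \cite{biased}, and Corollary~1(a) uses this observation.

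\textbf{Local SGD}: Wang et al.\ \cite{wang} prove the rate $R^{-1/2}$ for FedAvg with client sampling, without a heterogeneity bound, when the gradient noise is controlled by the loss. Alternating local updates are studied in \cite{pillutla}. Our baseline, Theorem~1, adapts this type of analysis to SplitMe, and we claim no new technique for it. Qin et al.\ \cite{qin} obtain $1/R$ for non-convex losses under a strong growth condition, which we do not assume.

\textbf{Homogeneity and lower bounds}: Euler's identity is a standard tool for deep networks \cite{du}. The weighted form and the seminorm used here are those of Kunin et al.\ \cite{kunin}. The inequality they give for the matching loss resembles star-convexity with interpolation, under which ordinary SGD has rate $1/R$ \cite{gower}. Theorem~4 shows that SplitMe does not attain that rate. Reducing the loss first and the gradient second is a known device; see \cite{jin}. Our lower bound uses the chain function of Carmon et al.\ \cite{carmon} and the idea of rarely revealing its next coordinate, from Arjevani et al.\ \cite{arjevani}. We add clients whose local drift stops large steps from shrinking the models.

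\section{Analysis of SplitMe}

\subsection{System Model}

Client $m\in\{1,\dots,M\}$ has a finite dataset $\cD_m$ and a weight $q_m\ge0$, with $\sum_mq_m=1$. Write $u=\mathbf w_C$ for the parameters of the client-side model $c$, write $v=\mathbf w_S$ for those of the inverse model $s^{-1}$, and put $w=(u,v)$. For a sample $\xi=(x,y)$ and a discrepancy $D\ge0$, define
\[
z(w;\xi)=\big(c(x;u),\,s^{-1}(y;v)\big),\qquad
\varphi_m(w)=\Ex_{\xi\sim\cD_m}D(z(w;\xi)),\qquad
\cL=\sum_mq_m\varphi_m .
\]
The sample gradient is $g(w;\xi)=\sJ(w;\xi)^\top\nabla D(z(w;\xi))$, where $\sJ$ is the block-diagonal Jacobian of $z$ computed by backpropagation. For non-smooth networks, gradients of losses mean the corresponding averages of $g$. A reference inverse model $v^*$ defines $F_C(u)=\cL(u,v^*)$ and $\nabla F_C(u)=\nabla_u\cL(u,v^*)$.

\subsection{Workflow of SplitMe}

Round $k$ starts from $w_k=(u_k,v_k)$. The server picks participants $\cA_k$, a number of local steps $E_k$ and a step size $\eta_k$.

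\textbf{Step 1 (Download).} Each participant receives $u_k$ and the class-wise targets $s^{-1}(y;v_k)$.

\textbf{Step 2 (Client update).} It takes $E_k$ SGD steps in $u$ and uploads the result together with its smashed data.

\textbf{Step 3 (Server update and aggregation).} For each participant, the server takes $E_k$ SGD steps in $v$ against that smashed data. It then averages both models.

Let $P_j$ project onto the $u$-block for $j<E_k$ and onto the $v$-block for $E_k\le j<2E_k$. The three steps amount to
\begin{equation}
w_{m,0}=w_k,\qquad w_{m,j+1}=w_{m,j}-\eta_kP_jg_{m,j},\qquad
w_{k+1}=\frac1{|\cA_k|}\sum_{m\in\cA_k}w_{m,2E_k}.
\label{alg}
\end{equation}
Here $g_{m,j}$ averages $g(w_{m,j};\xi)$ over a mini-batch of uniform samples from $\cD_m$. Mini-batches are independent across steps and clients. A fixed ratio $\eta_S/\eta_C=\varrho$ between the server and client step sizes reduces to \eqref{alg} by the substitution $v=\sqrt\varrho\,\tilde v$.

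When $E_k=E$ and $t=(k-1)E+j$ with $0\le j<E$, let $\bar w^{(t)}=(\bar u^{(t)},v_k)$ be the average of $w_{m,j}$ over $\cA_k$. Thus $\bar u^{(t)}$ is the point $\bar{\mathbf w}_C^{(t)}$ in \eqref{old}.

\subsection{Convergence Analysis}

Each result names the assumptions it uses. Throughout, $C$ denotes numerical constants, $\alpha_k=\eta_kE_k$ and $a_k=L\alpha_k$.

\textbf{Assumption 1.} \textit{(smoothness)} On a convex set $\Omega$, each $\varphi_m$ has an $L$-Lipschitz gradient, $\Ex_{\xi\sim\cD_m}g=\nabla\varphi_m$, and $\Ex_{\xi\sim\cD_m}\|g\|^2\le2L\varphi_m$.

Smoothness is required jointly in $(u,v)$, whereas \cite{splitme} requires it in each block. The second-moment bound is automatic for nonnegative sample losses that are $L$-smooth everywhere.

\textbf{Assumption 2.} \textit{(client sampling)} The step sizes are fixed before training and $E_k=E$. Independently of the past, $\cA_k$ is drawn in one of two ways. Either it consists of $K$ independent draws from $(q_m)$, repeated clients run independent copies, and $\rho=1$. Or $q_m=1/M$, it is a uniform $K$-subset, and $\rho=(M-K)/\max\{M-1,1\}$. We put
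\[
\nu=\frac{\rho+1/E}{K}\le2,\qquad a^\circ=\tfrac1{32}\min\{(\nu R)^{-1/2},R^{-1/3}\}.
\]

\textbf{Assumption 3.} \textit{(homogeneity)} $D$ is jointly convex, $D(0)=0$, and $\nabla D$ is $\beta$-Lipschitz. For some diagonal matrix $0\preceq\Lambda\preceq I$, put
\[
\|w\|_\Lambda^2=w^\top\Lambda w,\qquad B=\|w_1\|_\Lambda>0,\qquad \Omega=\{w:\|w\|_\Lambda\le2B\}.
\]
On $\Omega$, each $z(\cdot;\xi)$ is $J$-Lipschitz, $\|\sJ\|\le J$, and
\begin{equation}
\sJ(w;\xi)\Lambda w=z(w;\xi).
\label{euler}
\end{equation}
We take $L\ge\beta J^2$.

The conditions on $D$ hold for the squared, Huber and log-cosh discrepancies. Identity \eqref{euler} holds whenever each network ends in an affine layer, possibly followed by ReLU or pooling: take $\Lambda=1$ on that layer and $0$ elsewhere. For example, networks with one $\tanh$ hidden layer and an affine output satisfy Assumptions 1 and 3 on $\Omega$.

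For feed-forward or convolutional networks made of affine, ReLU and pooling layers, all conditions on $z$ hold at every depth, width and nonzero initialization. If a network has $n$ affine layers, take $\Lambda=1/n$ on its weights and $l/n$ on the bias of layer $l$. Freeze the gates and multiply each $w_i$ by $\lambda^{\Lambda_{ii}}$. The output is multiplied by $\lambda$, and differentiating at $\lambda=1$ gives \eqref{euler}. Here $\Omega$ is compact, so a finite $J$ exists.

We begin with a baseline that needs no homogeneity.

\textbf{Theorem 1.} \textit{Let Assumption 1 hold on the whole space, let Assumption 2 hold, and take $a_k=a^\circ$. Then}
\begin{equation}
\frac1R\sum_{k=1}^R\Ex\|\nabla\cL(w_k)\|^2\le65L\,\cL(w_1)\big(\sqrt{\nu/R}+R^{-2/3}\big).
\label{base}
\end{equation}

If the second-moment bound is replaced by the clipping condition $\|g\|^2\le G$, we may add $G/(2L)$ to $D$ without changing the iterates. Then \eqref{base} holds with $\cL(w_1)+G/(2L)$ in place of $\cL(w_1)$.

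Under Assumption 3, $\min\cL=0$, because $\Lambda w=0$ forces $z=0$. Let $\cE$ be the event that $\|w_k\|_\Lambda^2\le3B^2$ throughout the run, and write $\Ex_\cE X=\Ex[\mathbf 1_\cE X]$. Let $\bar\varphi_k$ be the average of $\varphi_m(w_k)$ over $\cA_k$.

\textbf{Theorem 2.} \textit{(global convergence) Let Assumption 3 hold. Let $\cA_k$, $E_k$ and $\eta_k$ depend arbitrarily on the past, subject to $a_k\le\bar a$ and $\sum_k(16a_k)^3\le1$. With probability at least $1-\exp(-1/(400\bar a))$, the event $\cE$ occurs and}
\begin{equation}
\sum_ka_k\bar\varphi_k\le6LB^2 .
\label{regret}
\end{equation}
\textit{If Assumption 2 also holds, then $\sum_ka_k\Ex_\cE\cL(w_k)\le\frac32LB^2$. In particular, $R$ rounds with $a_k=\frac1{32}R^{-1/3}$ give $\Pr(\cE)\ge1-\exp(-0.08R^{1/3})$ and}
\begin{equation}
\frac1R\sum_{k=1}^R\Ex_\cE\big[\cL(w_k)-\min\cL\big]\le48LB^2R^{-2/3}.
\label{global}
\end{equation}

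Inequality \eqref{regret} covers the deadline-aware selection and the adaptive local updates of \cite{splitme}. Since $\|\nabla\cL\|^2\le2L\cL$ on $\Omega$, \eqref{global} also bounds the gradient. Smoothness gives much more.

\textbf{Theorem 3.} \textit{(stationarity) Let Assumptions 1--3 hold, with $\Omega$ as in Assumption 3.}

\textit{(a) If $a_k=\bar a/\sqrt k$ with $\bar a\le1/32$, then $\Pr(\cE)\ge1-\exp(-1/(400\bar a))$ and, for every $R$,}
\begin{equation}
\frac1R\sum_{k=1}^R\Ex_\cE\|\nabla\cL(w_k)\|^2\le\frac{4L^2B^2}{\bar a^2R}.
\label{cesaro}
\end{equation}

\textit{(b) Draw $R_1,R_2$ independently and uniformly from $\{0,\dots,R-1\}$. Run $R_1$ rounds with $a_k=\frac1{32}R^{-1/3}$ and then $R_2$ rounds with $a_k=a^\circ$. Then $\Pr(\cE)\ge1-\exp(-0.08R^{1/3})$, and the final model $\hat w=(\hat u,\hat v)$ satisfies}
\begin{equation}
\Ex_\cE\cL(\hat w)\le49LB^2R^{-2/3},\qquad
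\Ex_\cE\|\nabla\cL(\hat w)\|^2\le CL^2B^2\big(\sqrt\nu\,R^{-7/6}+R^{-4/3}\big).
\label{fast}
\end{equation}

In (a), a failure probability $p\le1/2$ costs a factor $\cO(\ln^2(1/p))$. The order $1/R$ is optimal, since the first round alone contributes $\|\nabla\cL(w_1)\|^2/R$.

We now return to $\cG_T$. Optimal inverse models are not unique, so the reference must be specified. We treat an arbitrary fixed reference, the best response $v^*(u)\in\arg\min_v\cL(u,v)$ when it exists, and the inverse model obtained at the end of training. We compute $d_k$ from the joint laws of input and target, since the gradient depends on both. Put
\[
\dist(v,v')^2=\sum_mq_m\Ex_{\cD_m}\|s^{-1}(y;v)-s^{-1}(y;v')\|^2 .
\]

\textbf{Corollary 1.} \textit{(client-side model)}

\textit{(a) Fix any reference. Let $G_1$ bound the squared client-side sample gradients for current and reference targets. In the setting of Theorem 3(a),}
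\begin{equation}
\Ex_\cE\cG_T\le\frac{CL^2B^2}{\bar a^2R}+\frac{G_1}R\sum_{k=1}^R\Ex\min\{1,2d_k^2\}.
\label{new}
\end{equation}
\textit{In the setting of Theorem 1, the same holds for $\Ex\cG_T$, with the first term replaced by $C$ times the right side of \eqref{base}.}

\textit{(b) At each step, let the reference be the best response to $\bar u^{(t)}$, or any $v^*$ with $\cL(\bar u^{(t)},v^*)\le\cL(\bar w^{(t)})$. In the setting of \eqref{global}, $\Ex_\cE\cG_T\le CL^2B^2R^{-2/3}$.}

\textit{(c) Use the best response, and suppose that on $\Omega$}
\begin{equation}
\beta J\dist(v,v^*(u))\le\kappa\|\nabla_v\cL(u,v)\|.
\label{eb}
\end{equation}
\textit{In the settings of Theorem 3(a) and 3(b), respectively,}
\[
\Ex_\cE\cG_T\le\frac{C(1+\kappa^2)L^2B^2}{\bar a^2R},\qquad
\Ex_\cE\|\nabla F_C(\hat u)\|^2\le C(1+\kappa^2)L^2B^2\big(\sqrt\nu\,R^{-7/6}+R^{-4/3}\big).
\]

\textit{(d) Use the single reference $v^*=v_{R+1}$ at all steps. In the setting of Theorem 3(a), $\Ex_\cE\cL(w_{R+1})\to0$ and $\Ex_\cE\cG_T\to0$ as $R\to\infty$.}

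Since $\min\{1,2d^2\}\le2d$, \eqref{new} improves both terms of \eqref{old}. Parts (b)--(d) have no drift term. Condition \eqref{eb} holds, for instance, for $D(c,r)=\frac12\|c-r\|^2$ and a linear inverse model $s^{-1}(y;v)=A_yv$. With $\Sigma=\Ex A_y^\top A_y$, we have $\nabla_v\cL=\Sigma(v-v^*)$ and $\dist^2=(v-v^*)^\top\Sigma(v-v^*)$. So $\kappa=\beta J/\sqrt\mu$ works, where $\mu$ is the least positive eigenvalue of $\Sigma$.

\textbf{Theorem 4.} \textit{(tightness) There are numerical constants $L,c_1>0$ with the following property. Let $R\ge1$ and $E\ge2$, and let $K=M$ be a multiple of $5$, so that $\nu=1/(KE)$. There is an instance with squared discrepancy and $B^2=2$ that satisfies Assumptions 1 and 3, and \eqref{eb} with a numerical $\kappa$. Run \eqref{alg} on it with full participation, batch size one and any step sizes $0\le\eta_k\le1/(4E)$, which may depend on the past. With probability at least $3/5$, for all $k\le R+1$,}
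\[
\min_v\cL(u_k,v)\ge c_1R^{-2/3},\qquad
\min\big\{\|\nabla\cL(w_k)\|^2,\|\nabla F_C(u_k)\|^2\big\}\ge c_1\big(\sqrt\nu\,R^{-7/6}+R^{-4/3}\big),
\]
\textit{where $F_C$ uses the best response.}

Thus \eqref{global} and both terms of the gradient bound in \eqref{fast} are sharp. The instance has client-side smoothness constant at least $1$, so the range $\eta_kE\le1/4$ contains every step size allowed by \cite[Theorem 1]{splitme}. We do not prove that the dependence on $\rho$ is sharp under partial participation.

\textbf{Remark.} Like \eqref{old}, these results concern the matching objective. Its global minimizers include collapsed models whose output is zero. Hence neither \eqref{old} nor our bounds guarantee the accuracy of the reconstructed classifier.

\section{System Optimization}

\subsection{Number of Rounds}

The resource allocation problem of \cite{splitme} takes the number of rounds to be $K_\epsilon=\cO((E+1)^2/(E^2\epsilon^2))$. Solving \eqref{fast} for $R$ gives a smaller count.

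\textbf{Corollary 2.} \textit{In the setting of Theorem 3(b), $\Ex_\cE\|\nabla\cL(\hat w)\|^2\le\epsilon$ after}
\[
K_\epsilon=\cO\Big(1+\nu^{3/7}(L^2B^2/\epsilon)^{6/7}+(L^2B^2/\epsilon)^{3/4}\Big)\ \textit{rounds.}
\]

Under full participation, this count falls as $(KE)^{-3/7}$ until $KE$ reaches order $(L^2B^2/\epsilon)^{1/4}$. By Theorem 4, further local computation does not change its order in the worst case.

\subsection{Uplink with Class-Wise Residuals}

The loss rate $R^{-2/3}$ can be overcome by changing Step 3. During Step 2, let client $m$ accumulate, for each class $y$, the derivatives of its $E_k$ mini-batch losses with respect to the target of class $y$. Call the sum $e_{m,y}$. The client uploads these vectors in place of its smashed data. The server backpropagates each $e_{m,y}$ through $s^{-1}(y;v_k)$, adds the results and takes one step of size $\eta_k$. The local endpoint in \eqref{alg} becomes
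\begin{equation}
w_k-\eta_k\sum_{j<E_k}g_{m,j}.
\label{residual}
\end{equation}
The cut-layer uplink is now one vector per class instead of one per sample. Smashed data are sent only once, for the final reconstruction.

\textbf{Theorem 5.} \textit{Let Assumption 3 hold, and use \eqref{residual} with $a_k=1/2$ and arbitrary $\cA_k$ and $E_k$ depending on the past. Then $\|w_k\|_\Lambda\le B$ surely, and $\sum_k\Ex\bar\varphi_k\le\frac92LB^2$. Under Assumption 2 and with the best response, it follows that}
\[
\frac1R\sum_{k=1}^R\Ex\cL(w_k)\le\frac{9LB^2}{2R},\qquad
\frac1R\sum_{k=1}^R\Ex\|\nabla F_C(u_k)\|^2\le\frac{9L^2B^2}R .
\]

\section{Conclusions}

Treating the two models of SplitMe as one system removes the need for an assumption on target drift. With homogeneous output layers, the matching loss converges globally at the sharp rate $R^{-2/3}$. For smooth models and fixed $K$ and $E$, the squared gradient converges at the sharp rate $R^{-7/6}$. The exact cost of client sampling and a guarantee for the reconstructed classifier remain open.

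\section*{Appendix A\\Local Steps and Proof of Theorem 1}

Within a round we omit the index $k$ from $\eta,E,\alpha,a$. Each of Assumptions 1 and 3 implies that, on $\Omega$,
\begin{equation}
\Ex_{\xi\sim\cD_m}\|g\|^2\le2L\varphi_m,\qquad\sqrt{2L\varphi_m}\ \text{is $L$-Lipschitz}.
\label{self}
\end{equation}
Under Assumption 1, the second claim follows from $\|\nabla\varphi_m\|^2\le2L\varphi_m$ and the convexity of $\Omega$. Under Assumption 3, $D$ is nonnegative and $\beta$-smooth. So $\|\nabla D\|^2\le2\beta D$, and $\sqrt{2\beta D}$ is $\beta$-Lipschitz. This gives \eqref{self} for each sample loss. Jensen's and Minkowski's inequalities extend it to any average of sample losses.

\textbf{Lemma 1.} \textit{Condition on the past and on the server's choices in round $k$. Suppose that \eqref{self} holds, $a\le1/16$, and the local iterates surely lie in $\Omega$. Then, for all $j$,}
\[
\Ex\|g_{m,j}\|^2\le4L\varphi_m(w_k),\qquad \Ex\|w_{m,j}-w_k\|^2\le16\alpha^2L\varphi_m(w_k).
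\]

\textit{Proof.} Let $\Gamma=\max_j(\Ex\|g_{m,j}\|^2)^{1/2}$, which is finite because the datasets are. There are $2E$ steps, so $(\Ex\|w_{m,j}-w_k\|^2)^{1/2}\le2\alpha\Gamma$. By \eqref{self},
\[
\Gamma\le\max_j\big(\Ex\,2L\varphi_m(w_{m,j})\big)^{1/2}\le\sqrt{2L\varphi_m(w_k)}+2a\Gamma .
\]
Hence $\Gamma^2\le(8/7)^2\,2L\varphi_m(w_k)\le4L\varphi_m(w_k)$.\done

Let $\Ex_k$ denote expectation given the history before $\cA_k$ is drawn.

\textbf{Lemma 2.} \textit{Let Assumptions 1 and 2 hold. If $a\le1/16$ and the local iterates surely lie in $\Omega$, then}
\begin{equation}
\Ex_k\cL(w_{k+1})\le(1+8\nu a^2+16a^3)\cL(w_k)-\frac a{2L}\|\nabla\cL(w_k)\|^2 .
\label{descent}
\end{equation}

\textit{Proof.} Write $\nabla_k=\nabla\cL(w_k)$. Since $\sum_jP_j=EI$, we have $w_{k+1}-w_k=-\alpha(\nabla_k+b_k+n_k)$, where
\begin{align*}
b_k&=\frac1{KE}\sum_{m\in\cA_k}\sum_jP_j\big(\nabla\varphi_m(w_{m,j})-\nabla\varphi_m(w_k)\big),\\
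n_k&=\Big(\frac1K\sum_{m\in\cA_k}\nabla\varphi_m(w_k)-\nabla_k\Big)
+\frac1{KE}\sum_{m\in\cA_k}\sum_jP_j\big(g_{m,j}-\nabla\varphi_m(w_{m,j})\big).
\end{align*}
Each of the two blocks of $b_k$ is an average, which we bound by Jensen's inequality, smoothness and Lemma 1. The first part of $n_k$ has mean zero and second moment at most $\frac\rho K\sum_mq_m\|\nabla\varphi_m(w_k)\|^2\le2\rho L\cL(w_k)/K$. Given $\cA_k$, the second part is a sum of $2KE$ orthogonal mean-zero terms. By Lemma 1, its second moment is at most $8L\cL(w_k)/(KE)$. Thus
\begin{equation}
\Ex_k\|b_k\|^2\le32a^2L\cL(w_k),\qquad \Ex_kn_k=0,\qquad\Ex_k\|n_k\|^2\le8\nu L\cL(w_k).
\label{bn}
\end{equation}
By smoothness,
\begin{align*}
\Ex_k\cL(w_{k+1})-\cL(w_k)
&\le-\alpha\Ex_k\langle\nabla_k,\nabla_k+b_k\rangle+a\alpha\,\Ex_k\big(\|\nabla_k+b_k\|^2+\|n_k\|^2\big)\\
&=-\tfrac\alpha2\|\nabla_k\|^2-\alpha(\tfrac12-a)\Ex_k\|\nabla_k+b_k\|^2+\tfrac\alpha2\Ex_k\|b_k\|^2+a\alpha\Ex_k\|n_k\|^2 .
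\end{align*}
Drop the second term and apply \eqref{bn}.\done

\textit{Proof of Theorem 1.} Put $\ell_k=\Ex\cL(w_k)$ and $\gamma_k=\Ex\|\nabla_k\|^2$. For $a=a^\circ$, we have $R(8\nu a^2+16a^3)\le\frac1{128}+\frac1{2048}<0.01$. Iterating \eqref{descent} and then summing it gives
\begin{equation}
\max_{k\le R}\ell_k\le e^{0.01}\ell_1,\qquad
\frac1R\sum_{k=1}^R\gamma_k\le\frac{2L(1+0.01e^{0.01})\ell_1}{a^\circ R}\le65L\ell_1\big(\sqrt{\nu/R}+R^{-2/3}\big).
\label{phase}
\end{equation}
This is \eqref{base}.\done

\section*{Appendix B\\Proof of Theorem 2}

Write $V(w)=\|w\|_\Lambda^2$. Let $\tau$ be the first $k$ with $V(w_k)>3B^2$, so that $\cE=\{\tau=\infty\}$. The step-size condition gives $a_k\le1/16$. In the first three steps below, we fix a round $k<\tau$ and condition on the past and on the server's choices.

\textit{1) The local iterates stay in $\Omega$.} On $\Omega$, \eqref{euler} gives $\|z\|\le J\|w\|_\Lambda$. Since $\nabla D(0)=0$, it follows that $\|g\|\le J\beta\|z\|\le L\|w\|_\Lambda$. By induction on $j\le2E$,
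\begin{equation}
\|w_{m,j}\|_\Lambda\le(1+\eta L)^j\|w_k\|_\Lambda\le e^{1/8}\sqrt3\,B\le2B .
\label{stay}
\end{equation}
So Lemma 1 applies.

\textit{2) The expected change of $V$.} Let $\Pi_j$ project $z$ onto the output of the model trained at step $j$. Since $\sJ$ is block diagonal, \eqref{euler} gives
\[
\psi_j(w;\xi):=\langle\Lambda w,P_jg(w;\xi)\rangle=\langle\nabla D(z),\Pi_jz\rangle .
\]
For $w,w'\in\Omega$ with outputs $z,z'$, we therefore have
\[
|\psi_j(w;\xi)-\psi_j(w';\xi)|\le\beta\|z-z'\|(\|z\|+\|z'\|)\le4LB\|w-w'\| .
\]
This holds even where $g$ is discontinuous. Convexity of $D$ and $D(0)=0$ give
\[
\sum_{j<2E}\psi_j(w_k;\xi)=E\langle\nabla D(z),z\rangle\ge E\,D(z),\qquad z=z(w_k;\xi).
\]
Write $\varphi=\varphi_m(w_k)$. Expand $V$ along the $2E$ steps, replace $w_{m,j}$ by $w_k$ inside $\psi_j$, and use Lemma 1:
\begin{align*}
\Ex V(w_{m,2E})-V(w_k)
&\le-2\alpha\varphi+2\eta\cdot2E\cdot4LB\cdot4\alpha\sqrt{L\varphi}+2E\eta^2\cdot4L\varphi\\
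&\le-2\alpha\varphi+64a^{3/2}B\sqrt{\alpha\varphi}+8a\alpha\varphi\\
&\le-\alpha\varphi+2048a^3B^2 .
\end{align*}
The last line uses Young's inequality and $8a\le1/2$. Since $V$ is convex, $Z_k=V(w_{k+1})-V(w_k)$ satisfies
\begin{equation}
\Ex Z_k\le-\alpha\bar\varphi_k+2048a^3B^2 .
\label{energy}
\end{equation}

\textit{3) The fluctuation of $V$.} Both $w_k$ and $w_{k+1}$ lie in $\Omega$, so $|Z_k|\le4B\|w_{k+1}-w_k\|$. The bound $\|g\|\le2LB$ gives $|Z_k|\le16aB^2$. Lemma 1 gives $\Ex Z_k^2\le256aB^2\alpha\bar\varphi_k$. Put $\vartheta=1/(512\bar aB^2)$. Using $e^x\le1+x+x^2$ for $|x|\le1$, we get
\[
\Ex e^{\vartheta Z_k}\le\exp\big(\vartheta(-\tfrac12\alpha\bar\varphi_k+2048a^3B^2)\big).
\]

\textit{4) Summation over rounds.} Define
\[
U_k=V(w_k)+\sum_{i<k}\big(\tfrac12\alpha_i\bar\varphi_i-2048a_i^3B^2\big).
\]
By step 3, $\exp(\vartheta U_{k\wedge\tau})$ is a nonnegative supermartingale, and $U_1=B^2$. By Ville's maximal inequality, $U_{k\wedge\tau}\le\frac52B^2$ for all $k$, except with probability $\exp(-\frac32\vartheta B^2)\le\exp(-1/(400\bar a))$. Since $2048\sum_ia_i^3\le1/2$, on this event
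\[
V(w_{k\wedge\tau})+\tfrac12\sum_{i<k\wedge\tau}\alpha_i\bar\varphi_i\le3B^2\quad\text{for all }k .
\]
This forces $\tau=\infty$ and proves \eqref{regret}.

Under Assumption 2, $\Ex_k\bar\varphi_k=\cL(w_k)$. From now on, put
\[
\ell_k=\Ex[\mathbf 1_{k<\tau}\cL(w_k)],\qquad\gamma_k=\Ex[\mathbf 1_{k<\tau}\|\nabla_k\|^2].
\]
Multiply \eqref{energy} by $\mathbf 1_{k<\tau}$, take expectations, sum, and use $V\ge0$. We obtain
\begin{equation}
\sum_ka_k\ell_k\le\tfrac32LB^2 .
\label{sum}
\end{equation}
Since $\mathbf 1_\cE\le\mathbf 1_{k<\tau}$, the remaining claims follow.\done

\section*{Appendix C\\Proofs of Theorem 3 and Corollary 1}

\textit{Proof of Theorem 3.} Both schedules satisfy $\sum_k(16a_k)^3\le1$, so Theorem 2 gives the probabilities. By \eqref{stay}, Lemma 2 applies on $\{k<\tau\}$. Since $\cL\ge0$,
\begin{equation}
\ell_{k+1}\le(1+8\nu a_k^2+16a_k^3)\ell_k-\frac{a_k}{2L}\gamma_k .
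\label{rec}
\end{equation}

(a) We have $8\nu+16a_k\le17$. Summation by parts gives
\[
\sum_{k=1}^R\frac{\ell_k-\ell_{k+1}}{a_k}\le\sum_{k=1}^R\frac{\sqrt k-\sqrt{k-1}}{\bar a}\,\ell_k\le\frac1{\bar a^2}\sum_{k=1}^Ra_k\ell_k .
\]
Divide \eqref{rec} by $a_k$, sum, and use \eqref{sum}. This yields $\sum_k\gamma_k\le3L^2B^2(\bar a^{-2}+17)\le4L^2B^2/\bar a^2$.

(b) Apply \eqref{sum} to a run of $R$ rounds with the first step size. It shows that $\ell_{R_1+1}$, averaged over $R_1$, is at most $48LB^2R^{-2/3}$. The derivation of \eqref{phase} used only recursion \eqref{rec}. For fixed $R_1$, it therefore applies to the second phase, with $\ell_{R_1+1}$ in place of $\ell_1$. The model $\hat w$ is uniform among the first $R$ iterates of that phase. Averaging over $R_1$ gives \eqref{fast} with $C=65\cdot48$.\done

\textit{Proof of Corollary 1.} Let step $t$ belong to round $k<\tau$. Then $\bar w^{(t)}\in\Omega$, and Lemma 1 gives
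\begin{equation}
L^2\Ex_k\|\bar w^{(t)}-w_k\|^2\le16a_k^2L\cL(w_k).
\label{virt}
\end{equation}
Under Assumption 1, it follows that $\Ex_k\|\nabla\cL(\bar w^{(t)})\|^2\le2\|\nabla_k\|^2+32a_k^2L\cL(w_k)$. In the setting of Theorem 3(a), \eqref{sum} and the bound on $\sum_k\gamma_k$ now give
\begin{equation}
\frac1T\sum_{t<T}\Ex_\cE\|\nabla\cL(\bar w^{(t)})\|^2\le\frac{CL^2B^2}{\bar a^2R}.
\label{allsteps}
\end{equation}
In the setting of Theorem 1, no stopping is needed. There, \eqref{phase} and $(a^\circ)^2\le R^{-2/3}$ bound the same average by $C$ times the right side of \eqref{base}.

The client-side Jacobian does not depend on $v$. So, for $(u,v)\in\Omega$ and any $v^*$,
\begin{equation}
\|\nabla_u\cL(u,v^*)\|^2\le2L\cL(u,v^*),\qquad
\|\nabla_u\cL(u,v^*)-\nabla_u\cL(u,v)\|\le\beta J\dist(v,v^*).
\label{ref}
\end{equation}

(a) The vectors $\nabla F_C(u)$ and $\nabla_u\cL(u,v_k)$ integrate the same function, of norm at most $\sqrt{G_1}$, against the reference and the current laws. They differ by at most $\sqrt{G_1}d_k$. Also $\|\nabla F_C\|^2\le G_1$. Hence
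\[
\|\nabla F_C(\bar u^{(t)})\|^2\le2\|\nabla\cL(\bar w^{(t)})\|^2+G_1\min\{1,2d_k^2\}.
\]
Average over $t$ and use \eqref{allsteps} or its analogue for Theorem 1.

(b) By \eqref{ref}, $\|\nabla F_C(\bar u^{(t)})\|^2\le2L\cL(\bar w^{(t)})$. Since $\sqrt{2L\cL}$ is $L$-Lipschitz on $\Omega$, \eqref{virt} bounds the conditional mean of the right side by $(4+32a_k^2)L\cL(w_k)$. Apply \eqref{sum}.

(c) By \eqref{ref} and \eqref{eb}, $\|\nabla F_C(u)\|^2\le(1+\kappa^2)\|\nabla\cL(u,v)\|^2$ on $\Omega$. Apply \eqref{allsteps} and \eqref{fast}.

(d) By \eqref{rec} and \eqref{sum}, the increases of $\ell_k$ are summable, so $\ell_k$ converges. The limit is zero, because $\sum a_k=\infty$ and $\sum a_k\ell_k<\infty$. Next, the tails $S_k=\sum_{i\ge k}(\gamma_i+La_i\ell_i)$ tend to zero. On $\cE$,
\[
L(w_{R+1}-w_k)=-\sum_{i=k}^R\mathbf 1_{i<\tau}\,a_i(\nabla_i+b_i+n_i).
\]
Apply Cauchy--Schwarz to the terms $\nabla_i+b_i$, using $\sum_{i=k}^Ra_i^2\le1+\ln(R/k)$. The terms $\mathbf 1_{i<\tau}n_i$ are martingale differences, hence orthogonal. With \eqref{bn}, we get
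\[
L^2\Ex_\cE\|w_{R+1}-w_k\|^2\le C\big(1+\ln(R/k)\big)S_k .
\]
Since $\frac1R\sum_{k\le R}(1+\ln(R/k))^2\le C$, the average of the right side over $k\le R$ is at most $C(\frac1R\sum_{k\le R}S_k^2)^{1/2}$, which tends to zero. Finally, on $\cE$ both $(0,v_k)$ and $(0,v_{R+1})$ lie in $\Omega$, so $\beta J\dist(v_k,v_{R+1})\le L\|v_k-v_{R+1}\|$. Combine this with \eqref{ref} and \eqref{allsteps}.\done

\section*{Appendix D\\Proof of Theorem 4}

\textit{1) The chain.} Put $N=\lceil\min\{\sqrt{KER},R^{2/3}\}\rceil$. For $t\in\mathbb R^N$, with $t_0=1$, define
\[
H(t)=\sum_{i=1}^NH_i(t),\qquad H_i(t)=\Psi(-t_{i-1})\Phi(-t_i)-\Psi(t_{i-1})\Phi(t_i).
\]
Here $\Phi(x)=\sqrt e\int_{-\infty}^xe^{-y^2/2}dy$, and $\Psi(x)$ equals $0$ for $x\le1/2$ and $\exp(1-(2x-1)^{-2})$ otherwise. These two functions and their first derivatives are bounded. We use three facts from \cite{carmon}, as stated in \cite[Lemma 2]{arjevani}:
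\begin{itemize}
\item $\nabla H$ is $152$-Lipschitz;
\item $\|\nabla H\|_\infty\le23$;
\item $\|\nabla H(t)\|>1$ whenever $|t_N|<1$.
\end{itemize}
For $\zeta\in\{0,1\}$, let
\[
\chi_i(t)=\Big(1-4\sum_{j\ge i}t_j^2\Big)_+^2,\qquad Q=\sum_{i=1}^N\chi_iH_i,\qquad f(t;\zeta)=H(t)+(N\zeta-1)Q(t).
\]
The term $\chi_iH_i$ and its gradient vanish unless $|t_{i-1}|>1/2$ and $\sum_{j\ge i}t_j^2<1/4$. This holds for at most one $i$. So $Q$ and $\nabla Q$ are bounded by numerical constants, and for a numerical $C_1\ge10$,
\[
|f|\le C_1N,\qquad\|\nabla f\|\le C_1\sqrt{N(1+N\zeta)} .
\]
Suppose that $t_j=0$ for all $j\ge i$. Then $\partial_j\chi_l(t)=0$ for all $j\ge i$ and all $l$. Also $H_l$ vanishes near $t$ for $l>i$, and $\chi_i(t)=1$. Therefore
\begin{equation}
\partial_if(t;\zeta)=N\zeta\,\partial_iH_i(t),\qquad\partial_jf(t;\zeta)=0\quad(j>i).
\label{chain}
\end{equation}
Put $\delta=(12C_1)^{-1/2}R^{-1/3}\le1/10$, and for $\theta\in\mathbb R^N$ define
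\[
\sigma(\theta;\zeta)=\delta^2\Big[2C_1(1+N\zeta)+\frac1Nf\big(\sqrt N\theta/\delta;\zeta\big)\Big].
\]
Since $1+N\le4R^{2/3}$, we have
\begin{equation}
C_1\delta^2(1+N\zeta)\le\sigma\le3C_1\delta^2(1+N\zeta)\le1,\qquad\|\nabla\sigma\|\le\sqrt{C_1\sigma}.
\label{sigma}
\end{equation}
When $\Pr(\zeta=1)=1/N$, the mean of $\sigma$ is
\[
\bar\sigma(\theta)=4C_1\delta^2+\frac{\delta^2}NH(\sqrt N\theta/\delta)\in[3C_1\delta^2,5C_1\delta^2],
\]
and $\nabla\bar\sigma$ is $152$-Lipschitz.

\textit{2) The instance.} The outputs are scalars, and $D$ is half their squared difference. The parameters are $u=(h,\theta)\in\mathbb R\times\mathbb R^N$ and $v=(r,r')\in\mathbb R^2$. Initially $h=r=1$, $\theta=0$ and $r'=0$. Take $\Lambda=1$ on $h,r,r'$ and $\Lambda=0$ on $\theta$. Split the clients into five equal groups, each with its own label.

Four groups are indexed by $(i,\pm)$ with $i\in\{1,2\}$. Each of their clients has one sample, for which
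\[
c=h,\qquad s^{-1}=\lambda_ir\pm\sqrt{\mu_i-\lambda_i^2}\;r',\qquad
(\lambda_1,\mu_1)=(1+\delta,4),\quad(\lambda_2,\mu_2)=(1-\delta,1).
\]
Each client of the fifth group has $N$ samples. One has $\zeta=1$ and the others have $\zeta=0$. For these samples, $c=h\sqrt{\sigma(\theta;\zeta)}$ and $s^{-1}=0$.

The outputs are linear in $(h,r,r')$, so \eqref{euler} holds. By \eqref{sigma}, $\sqrt\sigma$ is bounded and Lipschitz with numerical constants. The loss of a fifth-group client is $\frac12h^2\bar\sigma(\theta)$, and $h^2\le8$ on $\Omega$. Hence Assumptions 1 and 3 hold with numerical $J$ and $L$. The inverse model is linear with $\Sigma\succeq\frac45I$, so \eqref{eb} holds with a numerical $\kappa$.

\textit{3) One round.} Suppose that $r'=0$. Recall that $\alpha=\eta E\le1/4$, and put
\[
p_i=\eta\sum_{j<E}(1-\eta\mu_i)^j,\qquad p=p_2=1-(1-\eta)^E\in[\alpha/2,\alpha].
\]
A client of group $(i,\pm)$ starts with residual $e_i=h-\lambda_ir$. Step 2 changes $h$ by $-pe_i$ and leaves the residual $(1-p)e_i$. Step 3 then changes $r$ by $\lambda_ip_i(1-p)e_i$. The changes of $r'$ cancel between the two signs, so the global $r'$ stays zero. A fifth-group client leaves $v$ unchanged and multiplies $h$ by $\prod_j(1-\eta\sigma_j)$, where $\sigma_j$ is the value of $\sigma$ at its step $j$. After averaging,
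\begin{equation}
h^+=h+A(r-h)-Xh,\qquad r^+=r-A'(r-h)+Yr .
\label{map}
\end{equation}
Here $X$ is one fifth of the fifth group's average of $1-\prod_j(1-\eta\sigma_j)$, and
\[
A=\tfrac45p,\qquad A'=\tfrac25(1-p)(\lambda_1p_1+\lambda_2p),\qquad
Y=\tfrac25(1-p)\,\delta\,\big[(p-p_1)-\delta(p+p_1)\big].
\]
Since $E\ge2$, we have $4\eta\le1/2$, and so $(1-4\eta)^E\ge4^{-4\alpha}\ge1/4$. The mean value theorem gives
\[
p-p_1\ge\eta\sum_{j<E}3\eta j\cdot\tfrac14\ge\tfrac3{16}\alpha^2 .
\]
Together with \eqref{sigma} and $1-p\ge3/4$, this yields
\[
0\le A'\le A\le\tfrac15,\qquad
\frac{\delta\alpha^2}{20}-\delta^2\alpha\le Y\le\tfrac25p,\qquad
\delta^2\alpha\le\tfrac15\big(1-e^{-C_1\delta^2\alpha}\big)\le X\le\tfrac15p .
\]
In particular, $0\le X+Y\le A$. Moreover, $1-\prod_j(1-\eta\sigma_j)\le\eta\sum_j\sigma_j$ and $\bar\sigma\le5C_1\delta^2$. So, given the past and $\eta$, we have $\Ex X\le C_1\delta^2\alpha$.

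\textit{4) The models do not shrink.} For the realized value of $X$, the map \eqref{map} is linear. It sends $(1,1)$ to $(1-X,1+Y)$ and $(1,2)$ to $(1+A-X,2-A'+2Y)$. By the bounds above, both images lie in the cone $\{0<h\le r\le2h\}$, which these two vectors generate. Hence all iterates stay in this cone.

Let $W=h+r$. Since $r\ge h$ and $r\ge W/2$,
\[
W^+=W+(A-A')(r-h)+Yr-Xh\ge W(1+\omega_+-\omega_-),\qquad
\omega_+=\frac{\delta\alpha^2}{40},\quad\omega_-=\delta^2\alpha+X .
\]
For $\omega_+\in[0,1]$ and $\omega_-\in[0,\frac12]$, we have $(1+\omega_+-\omega_-)^{-1}\le1-\omega_+/2+2\omega_-$. Thus, given the past and $\eta$,
\[
\Ex\frac W{W^+}\le1-\frac{\delta\alpha^2}{80}+2(1+C_1)\delta^2\alpha\le1+C_2\delta^3,\qquad C_2=80(1+C_1)^2 .
\]
The last bound is the maximum over $\alpha$, so it holds however the step size is chosen. Therefore $(1+C_2\delta^3)^{-(k-1)}/W_k$ is a nonnegative supermartingale that starts at $1/2$. Since $R\delta^3\le1$, Ville's inequality shows that, with probability at least $4/5$,
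\begin{equation}
h_k\ge W_k/3\ge c_2:=\tfrac2{15}e^{-C_2}\qquad\text{for all }k\le R+1 .
\label{big}
\end{equation}

\textit{5) Loss and gradient.} Assume \eqref{big}. For every $v$, the fifth group alone gives
\[
\cL(u_k,v)\ge\tfrac1{10}h_k^2\bar\sigma(\theta_k)\ge3h_k^2\delta^2 .
\]
This proves the bound on the loss.

The loss is a quadratic form in $(h,r,r')$, so $\langle\nabla\cL,\Lambda w\rangle=2\cL$. Since $\|\Lambda w_k\|\le\sqrt5h_k$, we get $\|\nabla\cL(w_k)\|\ge2c_2\delta^2$. At the best response, $\nabla_v\cL=0$, so $h_k\partial_hF_C=2F_C$ and $\|\nabla F_C(u_k)\|\ge6c_2\delta^2$. Both squared gradients are thus at least a constant times $R^{-4/3}$. If $\sqrt{KER}\ge R^{2/3}$, then $R^{-4/3}\ge\sqrt\nu R^{-7/6}$, and we are done.

Otherwise $\sqrt{KER}\le N\le2\sqrt{KER}$. The expected number of client-side steps with $\zeta=1$ is $KER/(5N)\le N/5$. By Markov's inequality, there are fewer than $N$ such steps with probability at least $4/5$. By \eqref{chain}, the largest index at which $\theta$ has been nonzero in any local model grows only at such a step, and then by at most one. So the last coordinate of $\theta$ stays zero throughout. For every $v$, it follows that
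\[
\|\nabla_\theta\cL(u_k,v)\|=\frac{h_k^2\,\delta}{10\sqrt N}\,\big\|\nabla H(\sqrt N\theta_k/\delta)\big\|\ge\frac{c_2^2\,\delta}{10\sqrt N}.
\]
The square of the right side is at least a constant times $R^{-2/3}(KER)^{-1/2}=\sqrt\nu R^{-7/6}$. This event and \eqref{big} hold together with probability at least $3/5$.\done

\section*{Appendix E\\Proof of Theorem 5}

Suppose that $V(w_k)\le B^2$. As in \eqref{stay}, $\|w_{m,j}\|_\Lambda\le e^{1/2}B\le2B$ for $j\le E$. Let $D_j$ be the loss of the $j$-th mini-batch of client $m$ at $w_{m,j}$. By \eqref{euler} and convexity, $\langle\Lambda w_{m,j},g_{m,j}\rangle\ge D_j$. Also $\|g_{m,j}\|^2\le2LD_j$.

Let $w'$ be the endpoint \eqref{residual}. Expand the $u$-part of $V$ step by step and the $v$-part in a single step. The $v$-block of $w_{m,j}$ equals $v_k$ for every $j<E$, so
\[
V(w')-V(w_k)\le-2\eta\sum_{j<E}\langle\Lambda w_{m,j},g_{m,j}\rangle+\eta^2E\sum_{j<E}\|g_{m,j}\|^2
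\le-2\eta(1-a)\sum_{j<E}D_j=-\eta\sum_{j<E}D_j .
\]
By convexity of $V$, we get $V(w_{k+1})\le V(w_k)\le B^2$.

Let $D_j^0$ be the loss of the same mini-batch at $w_k$. By \eqref{self} for this mini-batch,
\[
\sqrt{D_j^0}\le\sqrt{D_j}+\sqrt{L/2}\,\|w_{m,j}-w_k\|\le\sqrt{D_j}+\eta L\sum_{i<E}\sqrt{D_i}.
\]
Minkowski's and the Cauchy--Schwarz inequalities give $\sum_jD_j^0\le(1+a)^2\sum_jD_j=\frac94\sum_jD_j$. The conditional mean of $D_j^0$ is $\varphi_m(w_k)$, and $\eta E=1/(2L)$. Hence
\[
\Ex V(w_{k+1})\le\Ex V(w_k)-\frac2{9L}\Ex\bar\varphi_k .
\]
Summing gives $\sum_k\Ex\bar\varphi_k\le\frac92LB^2$. The last two claims follow from $\Ex_k\bar\varphi_k=\cL(w_k)$ and \eqref{ref}.\done

\begin{thebibliography}{16}
\bibitem{splitfed} C. Thapa, M. A. P. Chamikara, S. Camtepe, and L. Sun, ``SplitFed: When federated learning meets split learning,'' in \emph{AAAI}, 2022.
\bibitem{splitme} S. Gu, C. You, B. Ren, and D. Guo, ``Communication and computation efficient split federated learning in O-RAN,'' arXiv:2508.02534, 2025.
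\bibitem{arjevani} Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth, ``Lower bounds for non-convex stochastic optimization,'' \emph{Math. Program.}, 2023; arXiv:1912.02365.
\bibitem{wang} Z. Wang, K. Huang, K. H. Johansson, and S. Pu, ``On federated averaging with partial participation under a general variance condition,'' arXiv:2611.14239, 2026.
\bibitem{qin} T. Qin, S. R. Etesami, and C. A. Uribe, ``Faster convergence of local SGD for over-parameterized models,'' \emph{TMLR}, 2024.
\bibitem{dgl} E. Belilovsky, M. Eickenberg, and E. Oyallon, ``Decoupled greedy learning of CNNs,'' in \emph{ICML}, 2020.
\bibitem{localloss} D.-J. Han, H. I. Bhatti, J. Lee, and J. Moon, ``Accelerating federated learning with split learning on locally generated losses,'' in \emph{ICML Workshop on Federated Learning}, 2021.
\bibitem{hansfl} P. Han et al., ``Convergence analysis of split federated learning on heterogeneous data,'' arXiv:2402.15166, 2024.
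\bibitem{sage} S. Nair et al., ``FSL-SAGE: Accelerating federated split learning via smashed activation gradient estimation,'' arXiv:2505.23182, 2025.
\bibitem{biased} A. Ajalloeian and S. U. Stich, ``On the convergence of SGD with biased gradients,'' arXiv:2008.00051, 2020.
\bibitem{pillutla} K. Pillutla et al., ``Federated learning with partial model personalization,'' in \emph{ICML}, 2022.
\bibitem{du} S. S. Du, W. Hu, and J. D. Lee, ``Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced,'' in \emph{NeurIPS}, 2018.
\bibitem{kunin} D. Kunin, A. Yamamura, C. Ma, and S. Ganguli, ``The asymmetric maximum margin bias of quasi-homogeneous neural networks,'' in \emph{ICLR}, 2023.
\bibitem{gower} R. M. Gower, O. Sebbouh, and N. Loizou, ``SGD for structured nonconvex functions: Learning rates, minibatching and interpolation,'' in \emph{AISTATS}, 2021.
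\bibitem{jin} J. Jin, ``On the convergence of first order methods for quasar-convex optimization,'' arXiv:2010.04937, 2020.
\bibitem{carmon} Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, ``Lower bounds for finding stationary points I,'' \emph{Math. Program.}, 2020.
\end{thebibliography}

\end{document}
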